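# Gaussian Random Subspaces Are Near-Optimal In Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with random projections searches for an estimate in the span $\mathcal G_P$ of $P$ independent copies of a Gaussian object $W$. We prove that this space competes with the best deterministic subspace, whatever norm is used to measure the error. In every separable Banach space, and for every subspace $V$ of dimension $n\le P-2$,
$$\mathbb E\operatorname{dist}(W,\mathcal G_P)^2\le\Big(1+\frac{n}{P-n-1}\Big)\,\mathbb E\operatorname{dist}(W,V)^2 .$$
The constant is optimal for all $n$ and $P$. In Hilbert spaces this is the bound of Halko, Martinsson and Tropp, whose proof relies on best approximation being linear. Our proof rests on an extension of Anderson's inequality to random subspaces, which we derive from a spectral gap for convex hypersurfaces of the sphere. We deduce two-sided bounds on the approximation error of the random projection method in every norm, and risk bounds that hold simultaneously for all designs and targets.

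**Keywords:** regression, random projections, Gaussian measures, Kolmogorov widths, integral geometry

## 1. Introduction

Suppose that responses $y_j=f^\star(x_j)+\eta_j$ are observed at $N$ points of an input space $\mathcal X$, and that $f^\star$ is to be estimated within a linear space of small dimension. Errors are measured in a separable real Banach space $(\mathcal S,\|\cdot\|)$. Typical choices are $\mathbb R^N$ with the empirical norm $\|\cdot\|_N$, an $L_p$ space, or $\mathcal C(\mathcal X)$ with the supremum norm. We write $\operatorname{dist}(f,V)=\inf_{v\in V}\|f-v\|$ and reserve $|\cdot|$ for Euclidean norms.

**Initial and random features.** Let $\{\varphi_i\}_{i\ge1}\subset\mathcal S$ be features such that
$$W=\sum_{i\ge1}\xi_i\varphi_i,\qquad \xi_i\overset{i.i.d.}{\sim}\mathcal N(0,1),$$
converges almost surely in $\mathcal S$. Every centered Gaussian object in $\mathcal S$ has such an expansion. The functions $f_\alpha=\sum_i\alpha_i\varphi_i$ with $\alpha\in\ell_2$ form its kernel space, and the set $\{f_\alpha:|\alpha|\le1\}$ is compact (Lifshits, 1995). The random projection method draws independent copies $W_1,\dots,W_P$ of $W$ and works in
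$$\mathcal G_P=\operatorname{span}(W_1,\dots,W_P).$$
Throughout, $W$ is independent of $\mathcal G_P$.

**Motivation.** Maillard and Munos (2012) showed that $\mathcal G_P$ approximates $f_\alpha$ in quadratic norm with squared error of order $|\alpha|^2/P$, up to a logarithm. They argued that a random space adapts to the way its performance is assessed, which a fixed space cannot do. They anticipated faster rates under smoothness assumptions, and left aside bounds that are uniform over $\mathcal X$.

We study the strongest form of this adaptivity. The construction of $\mathcal G_P$ makes no reference to a norm. Does it nevertheless perform as well as a subspace optimized for the norm at hand? The natural benchmark is the average Kolmogorov width
$$d_n=\inf_{\dim V\le n}\mathbb E\operatorname{dist}(W,V).$$
We show that the answer is positive in every norm, and that the worst case is already attained in the limit by Euclidean norms.

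**Outline of the paper.** Section 2 states the main results. Section 3 presents the comparison principle behind them. Section 4 reviews earlier bounds and derives consequences for approximation and regression. Section 5 discusses related work and limitations. The proofs are in Appendix A.

## 2. Summary Of The Main Results

We write $X\preceq Y$ when $\mathbb P(X\ge r)\le\mathbb P(Y\ge r)$ for all $r$. The symbol $\chi_m$ denotes the length of a standard Gaussian vector of $\mathbb R^m$, independent of the other variables in the formula.

**Theorem 1 (Random target)** *Let $V\subset\mathcal S$ be any subspace of dimension $n\le P$. Then*
$$\frac{\operatorname{dist}(W,\mathcal G_P)}{\chi_{P+1}}\ \preceq\ \frac{\operatorname{dist}(W,V+\mathcal G_{P-n})}{\chi_{P-n+1}}. \tag{1}$$
*In particular,*
$$\mathbb E\operatorname{dist}(W,\mathcal G_P)\le\frac{\mathbb E\chi_P}{\mathbb E\chi_{P-n}}\ \mathbb E\operatorname{dist}(W,V)\qquad\text{if }P\ge n+1, \tag{2}$$
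$$\mathbb E\operatorname{dist}(W,\mathcal G_P)^2\le\Big(1+\frac n{P-n-1}\Big)\mathbb E\operatorname{dist}(W,V)^2\qquad\text{if }P\ge n+2. \tag{3}$$
*The constants in (2) and (3) are the best possible for every $n$ and $P$.*

Inequality (1) says that $n$ random features can replace any $n$ chosen features, at the cost of $n$ degrees of freedom in a chi variable. For a fixed target we obtain the following.

**Theorem 2 (Deterministic target)** *For every $\alpha\in\ell_2$ and every subspace $V$ of dimension $n<P$,*
$$\operatorname{dist}(f_\alpha,\mathcal G_P)\ \preceq\ |\alpha|\,\frac{\operatorname{dist}(W,V)}{\chi_{P-n}}.$$
*In particular, if $P\ge n+3$,*
$$\mathbb E\operatorname{dist}(f_\alpha,\mathcal G_P)^2\le|\alpha|^2\,\frac{\mathbb E\operatorname{dist}(W,V)^2}{P-n-2}.$$

**Example:** Let $W$ be a Brownian motion, expanded on multi-resolution hat functions, and let $\mathcal S=\mathcal C([0,1])$. Then $|\alpha|=\|f_\alpha'\|_{L_2}$, and $d_n$ is of order $n^{-1/2}$ (Maiorov, 1993). Taking $n=\lfloor P/2\rfloor$, the span of $P$ Brownian paths approximates $f_\alpha$ in supremum norm with error $O(\|f_\alpha'\|_{L_2}/P)$. The span of the first $P$ hat functions guarantees only the order $P^{-1/2}$.

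### 2.1 Comments

- No constant depends on the norm, the covariance or the ambient dimension. By (3), $P\ge n+1+n/\varepsilon$ features achieve $1+\varepsilon$ times the mean squared error of the best $n$-dimensional space.

- For $n=0$ and the empirical norm, $\mathbb E\operatorname{dist}(W,V)^2=\frac1N\sum_{j}\sum_i\varphi_i(x_j)^2$. This is the quantity in Theorem 19 of Maillard and Munos (2012).

- Theorem 2 controls the whole distribution of the error. Gaussian concentration and the bound $\mathbb P(\chi_m^2\le mx)\le(ex)^{m/2}$ give, with probability at least $1-\delta$,
$$\operatorname{dist}(f_\alpha,\mathcal G_P)\le|\alpha|\,d_n\sqrt{\frac e{P-n}}\,\Big(1+\sqrt{\pi\log(2/\delta)}\Big)\Big(\frac2\delta\Big)^{1/(P-n)}.$$

- Theorem 2 is optimal up to one degree of freedom (see Appendix A.5).

## 3. A Comparison Principle For Gaussian Objects

### 3.1 An Anderson Inequality for Random Subspaces

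For a centered Gaussian object $W$, with $\mathcal G_P$ built from copies of $W$, define
$$\Delta_P(W)=\frac{\operatorname{dist}(W,\mathcal G_P)}{\chi_{P+1}}.$$

**Theorem 3 (Comparison)** *If $W$ and $U$ are independent centered Gaussian objects in $\mathcal S$, then $\Delta_P(W)\preceq\Delta_P(W+U)$ for every $P\ge0$.*

For $P=0$ this follows from the inequality $\|W\|\preceq\|W+U\|$ of Anderson (1955). For $P\ge1$, adding $U$ changes both the target and the approximating space. The error is not a convex function of $(W,W_1,\dots,W_P)$, so Anderson's inequality does not apply.

Theorem 1 follows by taking $U$ supported on $V$ with very large variance. The rest of this section gives the three lemmas that lead to Theorem 3.

### 3.2 Interpretation on the Sphere

Let $T\subset\mathbb R^D$ be a symmetric convex body. We lift it to the unit sphere of $\mathbb R^{D+1}$ by setting
$$K(T)=\Big\{\frac{(u,1)}{\sqrt{1+|u|^2}}:u\in T\Big\}.$$
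Let $\pi_k(T)$ be the probability that a uniformly distributed linear subspace of $\mathbb R^{D+1}$ of dimension $k+1$ meets $K(T)$.

**Lemma 4** *Equip $\mathbb R^D$ with the norm $\|w\|=\max_{u\in T}\langle u,w\rangle$. Let $W$ be standard Gaussian, let $L$ be a symmetric invertible matrix, and let $k=D-P-1\ge0$. Then for all $r>0$,*
$$\mathbb P(\Delta_P(LW)\ge r)=\pi_k(LT/r).$$

We call $T$ *smooth* if its boundary is $\mathcal C^\infty$ with positive principal curvatures. In that case $M=\partial K(T)$ is a closed hypersurface of the sphere, of dimension $D-1$. Central projection maps hyperplanes to great spheres and preserves the order of contact, so $M$ also has positive principal curvatures.

We use the following notation on $M$. The outer unit normal, tangent to the sphere, is $\nu$. The shape operator is $H=d\nu$, with eigenvalues $\kappa_1,\dots,\kappa_{D-1}>0$. Their $k$th elementary symmetric function is $s_k$, with $s_0=1$. We write $s_k^{(i)}$ or $s_k^{(ij)}$ when the indicated curvatures are omitted. Integrals are taken with respect to the volume of $M$, and $e\in\mathbb R^D$ is identified with $(e,0)$.

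**Lemma 5 (First variation)** *Let $T$ be smooth, let $1\le k\le D-2$, let $e\in\mathbb R^D$ be a unit vector, and set $L_t=\exp(t\,ee^\top)$. There is a constant $c_{D,k}>0$ such that*
$$\frac d{dt}\Big|_{t=0}\pi_k(L_tT)=c_{D,k}\int_M s_k\,\langle e,x\rangle\langle e,\nu\rangle .$$

This is a case of a known variation formula of integral geometry (see Solanes, 2006). We include a proof for completeness.

### 3.3 A Spectral Gap for Convex Hypersurfaces

The integrand in Lemma 5 can take both signs. The next lemma determines the sign of the integral.

**Lemma 6** *Let $T$ be smooth and $1\le k\le D-2$. If $f$ is a smooth function on $M$ with $\int_Mfs_{k-1}=0$, then*
$$\int_M\sum_i s_{k-1}^{(i)}f_i^2\ \ge\ (D-k)\int_Ms_{k-1}f^2, \tag{4}$$
*where $f_i$ is the derivative of $f$ in the $i$th principal direction. Consequently, for every $e\in\mathbb R^D$,*
$$\int_Ms_k\,\langle e,x\rangle\langle e,\nu\rangle\ge0. \tag{5}$$

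For $k=1$, inequality (4) is Lichnerowicz's eigenvalue bound. For general $k$ we adapt the Bochner argument that Shenfeld and van Handel (2019) gave for the Alexandrov–Fenchel inequality, which builds on ideas of Hilbert and Alexandrov. On $M$ the integration by parts produces an additional curvature term, and convexity gives this term the right sign.

## 4. Approximation And Regression In The Random Space

### 4.1 Reminder of Known Results

**Hilbert norms.** In a Hilbert space, (3) is the bound of Halko et al. (2011, Theorem 10.5 and its proof) for the randomized range finder. See Witten and Candès (2015), who use a monotonicity property in the singular values, and Epperly and Webber (2026) for sharp analyses of that algorithm. Quadratic risk bounds for compressed least squares were refined by Kabán (2014) and Slawski (2017).

**Other norms.** The argument of Halko et al. splits $W$ into a component of rank $n$ and an independent remainder. In a Banach space, this compares $\mathcal G_P$ only with the best *linear* approximation of $W$. That benchmark can exceed $d_n$ by an unbounded factor. For Brownian motion in supremum norm it has order $\sqrt{\log n/n}$ (Maiorov and Wasilkowski, 1996).

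**Uniformity over targets.** By duality, the worst error over the unit ball of the kernel space is the radius of a random section of a convex body. The classical upper bound is the low $M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986). Finer bounds were obtained for ellipsoids by Hinrichs et al. (2021) and for $\ell_p$-ellipsoids by Hinrichs et al. (2023). See Sonnleitner and Ullrich (2023) for a survey.

### 4.2 Approximation Error in an Arbitrary Norm

Define
$$\rho_P=\sup_{|\alpha|\le1}\operatorname{dist}(f_\alpha,\mathcal G_P),\qquad\sigma=\sup_{|\alpha|\le1}\|f_\alpha\|.$$

**Theorem 7** *For $0\le n\le P-2$,*
$$\mathbb E\rho_P\le\frac{7\sqrt P}{P-n}\,d_n. \tag{6}$$
*Moreover, there is a numerical constant $c>0$ such that for all $P\ge3$,*
$$c\min\Big\{\sigma,\frac{d_P}{\sqrt P}\Big\}\le\sup_{|\alpha|\le1}\mathbb E\operatorname{dist}(f_\alpha,\mathcal G_P)\le\mathbb E\rho_P\le\min\Big\{\sigma,\frac{14\,d_{\lfloor P/2\rfloor}}{\sqrt P}\Big\}.$$

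This determines the worst-case approximation error of the method, for all features and all norms, up to numerical constants and a factor two in $P$.

We now specialize to multi-resolution features. Say that continuous features on $[0,1]$ have *order* $s>1/2$ if they are arranged in levels $j\ge0$ of at most $2^{j+1}$ functions $\varphi_{j,l}$, and if for some constant $\lambda$ and all coefficients $a_l$,
$$\Big\|\sum_la_l\varphi_{j,l}\Big\|_\infty\le\lambda\,2^{-j(s-1/2)}\max_l|a_l|. \tag{7}$$
The hat functions of Brownian motion have order $1$. The scrambled wavelets of Maillard and Munos (2012), built from compactly supported wavelets with weights $2^{-js}$, have order $s$.

**Corollary 8** *For features of order $s$ and the supremum norm, $d_n\le Cn^{1/2-s}$ and $\mathbb E\rho_P\le CP^{-s}$ for all $n,P\ge1$, where $C$ depends only on $s$ and $\lambda$.*

For Sobolev balls of smoothness $s$, the rate $P^{-s}$ is that of the best $P$-dimensional subspace (Kashin, 1977).

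### 4.3 Excess Risk for All Designs at Once

Let $\mathcal S=\mathcal C(\mathcal X)$ with $\mathcal X$ a compact metric space, and let $\widehat g$ be a least squares estimate in $\mathcal G_P$. Assume that, given the features, the design and the target, the noise variables are centered and uncorrelated with variance at most $v$.

**Corollary 9** *Let $P\ge3$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the features, the following holds for every $N$, every design and every target $f^\star=f_{\alpha^\star}$:*
$$\mathbb E_\eta\|\widehat g-f^\star\|_N^2\le\frac{196\,|\alpha^\star|^2d_{\lfloor P/2\rfloor}^2}{\delta^2P}+\frac{vP}N.$$

For features of order $s$, taking $P$ of order $N^{1/(2s+1)}$ gives the rate $N^{-2s/(2s+1)}$. The design and the target may be chosen *after* the features are drawn. This situation arises when one random space is reused through the iterations of an algorithm, so that each target depends on earlier fits.

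## 5. Discussion

### 5.1 Random Sections of Convex Bodies

In the setting of Lemma 4, $\mathbb E\operatorname{dist}(W,V)$ is the Gaussian mean width of $T\cap V^\perp$. So (2) says that the expected mean width of a random section of codimension $P$ is at most $\mathbb E\chi_P/\mathbb E\chi_{P-n}$ times that of *any* central section of codimension $n$.

For diameters, the principle that one good section makes most smaller sections good is due to Giannopoulos et al. (2005) and Vershynin (2006). Litvak et al. (2006) obtained it for all $P>n$, with a loss that is exponential in $P/(P-n)$. If some section of codimension $n\le P-2$ has radius $a$, then $d_n\le a\sqrt{D-n}$. Inequality (6) therefore bounds the expected radius of a random section of codimension $P$ by
$$7a\,\frac{\sqrt{P(D-n)}}{P-n},$$
in which the dependence on $P/(P-n)$ is linear.

### 5.2 Tractability

Computing $d_n$ is a non-convex problem over subspaces. In contrast, $\operatorname{dist}(W,\mathcal G_P)$ is the value of a convex program in $P$ variables. By (2) and the bound $\mathbb E\chi_m\ge\sqrt{2m/\pi}$,
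$$d_P\le\mathbb E\operatorname{dist}(W,\mathcal G_P)\le2\,d_{\lfloor P/2\rfloor}.$$
Average widths in any norm can thus be bracketed by simulation.

### 5.3 Limitations

Some assumption on the law of $W$ is necessary. Let $X$ be uniform on the signed coordinate vectors of $\ell_\infty^m$. With probability at least $1-P/m$, it is at distance $1$ from the span of $P$ independent copies. Yet by (12) below, some $n$-dimensional subspace lies within $C\sqrt{\log(em)/n}$ of every value of $X$. With $m=n^2$ and $P=2n$, the ratio of the two errors is unbounded.

We also do not know whether Theorem 3 remains true for $P\ge1$ without the chi variable.

## Appendix A. Technical Details

### A.1 Proof of Lemma 4

Let $A$ be a standard Gaussian $(P+1)\times D$ matrix, so that the rows of $AL$ are independent copies of $LW$. Let $g$ be an independent standard Gaussian vector of $\mathbb R^{P+1}$, and set
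$$Z=\inf\{\|LA^\top c\|:\langle c,g\rangle=1\}.$$
Conditionally on $g$, rotate $\mathbb R^{P+1}$ so that $g$ lies on the first axis. The law of $A$ is unchanged, and the constraint fixes the first coordinate of $c$ at $1/|g|$. Hence $Z$ has the law of $\Delta_P(LW)$.

The support function of the compact convex set $ALT$ is $c\mapsto\|LA^\top c\|$. Therefore $Z\ge r$ if and only if $rg\in ALT$. This holds exactly when the kernel of the matrix $[A,-g]$ contains a point $(u,1)$ with $u\in LT/r$. That kernel is uniformly distributed and has dimension $D-P=k+1$. ∎

### A.2 Proof of Lemma 5

*Step 1. Increasing families.* Let $K_t$ be a smooth family of lifts of smooth bodies, whose boundaries move with normal speed $w>0$. Suppose that a $(k+1)$-dimensional subspace $\Lambda$ meets $K_{t_1}$ but not $K_{t_0}$, where $t_0<t_1$.

At the first time $t$ of contact, $\Lambda$ misses the interior of $K_t$. By strict convexity it touches $\partial K_t$ at a single point $x$. Thus $\Lambda=\mathbb Rx\oplus E$, where $E$ is a $k$-dimensional subspace of the tangent space of $\partial K_t$ at $x$. Conversely, any such subspace lies in the supporting hyperplane $\nu^\perp$ and misses all earlier bodies. So $(t,x,E)\mapsto\Lambda$, with $t\in(t_0,t_1]$, is a bijection onto the subspaces that meet $K_{t_1}$ but not $K_{t_0}$.

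Choose a local orthonormal tangent frame $e_1,\dots,e_{D-1}$ whose first $k$ vectors span $E$. Up to a constant, the invariant density of the Grassmannian is the exterior product of the forms
$$\langle dx,\nu\rangle,\qquad\langle dx,e_j\rangle,\qquad\langle de_i,\nu\rangle,\qquad\langle de_i,e_j\rangle\qquad(i\le k<j).$$
Here $\langle dx,\nu\rangle=w\,dt$, and modulo $dt$,
$$\langle de_i,\nu\rangle=-\langle e_i,d\nu\rangle=-\sum_lH_{il}\langle dx,e_l\rangle.$$
For fixed $(t,x)$, the forms $\langle de_i,e_j\rangle$ give the invariant density of $E$. The Jacobian is therefore $w\det(H_{il})_{i,l\le k}$.

The principal minors of order $k$ sum to $s_k$ in every orthonormal basis. So the average of this determinant over $E$ is $s_k/\binom{D-1}k$. By the change of variables formula, the probability of meeting $K_t$ has derivative
$$c_{D,k}\int_{\partial K_t}w\,s_k. \tag{8}$$

*Step 2. The family $L_tT$.* Consider $F(a,t)=\pi_k(\exp(a)L_tT)$ near $(0,0)$. The normal speed depends linearly on the direction of motion in the $(a,t)$ plane. It is positive in the direction $(1,0)$, since $0$ is interior to $T$. It is therefore also positive in the direction $(R,1)$ for $R$ large.

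By Step 1, $F$ has continuous derivatives in these two independent directions. Hence $F$ is $\mathcal C^1$, and by linearity (8) holds in every direction. In the direction $(0,1)$, a point $x$ of the sphere moves with velocity $\langle e,x\rangle e-\langle e,x\rangle^2x$. Its normal speed is $\langle e,x\rangle\langle e,\nu\rangle$. ∎

### A.3 Proof of Lemma 6

*Step 1. A pointwise inequality.* For symmetric operators $Q,Q'$ on a tangent space of $M$, define
$$b(Q,Q')=\frac1{(k-1)!}\sum\delta^{\,i\,a\,c_1\cdots c_{k-1}}_{\,j\,l\,d_1\cdots d_{k-1}}\;Q'_{ij}\,Q_{al}\,H_{c_1d_1}\cdots H_{c_{k-1}d_{k-1}},$$
where $\delta$ is the generalized Kronecker symbol. In a basis of principal directions,
$$b(Q,Q')=\sum_{i\ne j}s_{k-1}^{(ij)}\big(Q_{ii}Q'_{jj}-Q_{ij}Q'_{ij}\big).$$
Let $B_Q$ be the symmetric operator such that $\operatorname{tr}(B_QQ')=b(Q,Q')$ for all $Q'$. Put $m=D-1-k\ge1$. Counting terms gives
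$$B_I=m\operatorname{diag}\big(s_{k-1}^{(i)}\big),\qquad b(I,I)=m(D-k)s_{k-1},\qquad b(H,I)=mk\,s_k.$$

Alexandrov's inequality for the mixed discriminant $\mathsf D$ states that
$$\mathsf D(Q,R,R_1,R_2,\dots)^2\ge\mathsf D(Q,Q,R_1,R_2,\dots)\,\mathsf D(R,R,R_1,R_2,\dots)$$
whenever $Q$ is symmetric and $R,R_1,R_2,\dots$ are positive semidefinite (see Shenfeld and van Handel, 2019). The form $b(Q,Q')$ is a positive multiple of the mixed discriminant of $Q$, $Q'$, $k-1$ copies of $H$ and $m-1$ copies of $I$. Hence
$$b(Q,I)^2\ge b(Q,Q)\,b(I,I). \tag{9}$$

*Step 2. Integration by parts.* Let $Q$ be a smooth field of symmetric operators. By the Codazzi equation, $\nabla_iH_{cd}$ is symmetric in $i$ and $c$, while $\delta$ is antisymmetric in these indices. So the derivatives of $H$ cancel in the divergence of $B_Q$. At any point, in a basis of principal directions,
$$(\operatorname{div}B_Q)_j=\sum_{a\ne j}s_{k-1}^{(aj)}\big(\nabla_jQ_{aa}-\nabla_aQ_{ja}\big).$$
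In particular $\operatorname{div}B_I=0$.

For a smooth function $f$, take $Q=Q_f=\nabla^2f+fI$. For $a\neq j$, the Ricci identity and the Gauss equation give
$$\nabla_a(\nabla^2f)_{ja}-\nabla_j(\nabla^2f)_{aa}=(1+\kappa_a\kappa_j)f_j.$$
The term $fI$ contributes $f_j$ to $\nabla_jQ_{aa}-\nabla_aQ_{ja}$, so this difference equals $-\kappa_a\kappa_jf_j$. The divergence theorem then yields
$$\int_Mb(Q_f,Q_f)-\int_Mf\,b(Q_f,I)=\int_M\operatorname{tr}\big(B_{Q_f}\nabla^2f\big)=\int_M\sum_{a\ne j}s_{k-1}^{(aj)}\kappa_a\kappa_jf_j^2\ \ge0. \tag{10}$$

*Step 3. The spectrum.* Let $\mu$ be the measure with density $b(I,I)$ on $M$, and define
$$\mathcal Af=\frac{b(Q_f,I)}{b(I,I)}=f+\frac{\operatorname{div}(B_I\nabla f)}{b(I,I)}.$$
Since $B_I$ is positive definite, $\mathcal A$ is elliptic and symmetric on $L_2(\mu)$. The manifold $M$ is closed and connected, so $L_2(\mu)$ has an orthonormal basis of smooth eigenfunctions. All eigenvalues are at most $1$, and only the constants have eigenvalue $1$.

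By (9) and (10),
$$\langle\mathcal Af,\mathcal Af\rangle_\mu=\int_M\frac{b(Q_f,I)^2}{b(I,I)}\ge\int_Mb(Q_f,Q_f)\ge\langle f,\mathcal Af\rangle_\mu.$$
Every eigenvalue $\theta$ thus satisfies $\theta^2\ge\theta$, so either $\theta=1$ or $\theta\le0$. It follows that $\langle f,\mathcal Af\rangle_\mu\le0$ whenever $\int f\,d\mu=0$. After an integration by parts, this is (4).

*Step 4. Linear functions.* Let $f(x)=\langle e,x\rangle$ with $e\in\mathbb R^D$. Since $T$ is symmetric, the isometry $(u,y)\mapsto(-u,y)$ preserves $M$ and $\mu$. It changes the sign of $f$, so $\int f\,d\mu=0$. The Gauss formula gives $\nabla^2f=-fI-\langle e,\nu\rangle H$, that is, $Q_f=-\langle e,\nu\rangle H$. Therefore
$$0\ge\langle f,\mathcal Af\rangle_\mu=-mk\int_Ms_k\,\langle e,x\rangle\langle e,\nu\rangle,$$
which is (5). ∎

### A.4 Proof of Theorem 3

The case $P=0$ follows from Anderson's inequality, so assume $P\ge1$.

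*Step 1. Reductions.* The function $\operatorname{dist}(w_0,\operatorname{span}(w_1,\dots,w_P))$ is nonnegative and upper semicontinuous on $\mathcal S^{P+1}$, so it is continuous where it vanishes. It is also continuous where $w_1,\dots,w_P$ are linearly independent, because the optimal coefficients are locally bounded there.

For independent copies of a centered Gaussian object, one of these two cases holds almost surely. The first holds if the support has dimension less than $P$, and the second holds otherwise. Consequently, almost sure convergence of Gaussian objects implies convergence in law of the corresponding $\Delta_P$. The order $\preceq$ is preserved by such limits.

By truncating the expansions, we may assume that $W$ and $U$ have finite rank. By adding the terms of $U$ one at a time, we may assume that $U=\xi z$ for a fixed vector $z\ne0$ and a standard Gaussian variable $\xi$. We are now in a finite-dimensional normed space, which we enlarge so that its dimension $D$ is at least $P+2$.

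Adding a vanishing independent Gaussian perturbation, we may assume that $W$ is nondegenerate. We choose coordinates in which it is standard. Finally, the dual unit ball $T$ can be approximated by smooth symmetric bodies (Schneider, 2014, Section 3.4). The ratio of the corresponding norms tends uniformly to $1$, so we may assume that $T$ is smooth.

*Step 2. Monotonicity.* Let $e=z/|z|$ and $k=D-P-1$, so that $1\le k\le D-2$. The vector $W+\xi z$ has the law of $L_{t_1}W$, where $t_1=\frac12\log(1+|z|^2)$. By Lemma 4,
$$\mathbb P(\Delta_P(L_tW)\ge r)=\pi_k(L_tT/r).$$
Each body $L_tT/r$ is smooth and symmetric, and $L_{t+h}=L_hL_t$. Lemma 5 and inequality (5) show that the right side has nonnegative derivative at every $t$. Comparing $t=0$ with $t=t_1$ proves the theorem. ∎

### A.5 Proof of Theorem 1

*Step 1. Proof of (1).* We may assume $n\ge1$. Write $W_0=W$, fix an isomorphism $J:\mathbb R^n\to V$, and draw independent standard Gaussian vectors $\omega_0,\dots,\omega_P$ in $\mathbb R^n$. For $\tau>0$, let
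$$W_p^\tau=W_p+\tau J\omega_p,\qquad\mathcal G_P^\tau=\operatorname{span}(W_1^\tau,\dots,W_P^\tau).$$
Theorem 3 gives $\Delta_P(W)\preceq\operatorname{dist}(W_0^\tau,\mathcal G_P^\tau)/\chi_{P+1}$.

We now cancel the large component, as in Halko et al. (2011). The matrix $\Omega=(\omega_1,\dots,\omega_P)$ has rank $n$ almost surely. Put $\beta^0=\Omega^\dagger\omega_0$ and $\Psi\beta=\sum_{p=1}^P\beta_pW_p$. For $y\in\mathbb R^n$ and $z\in\ker\Omega$, the coefficients $\beta=\beta^0+z+\Omega^\dagger y/\tau$ satisfy
$$W_0^\tau-\sum_{p=1}^P\beta_pW_p^\tau=W_0-\Psi\beta^0-\Psi z-Jy-\tau^{-1}\Psi\Omega^\dagger y.$$
Letting $\tau\to\infty$ and then minimizing over $y$ and $z$, we get
$$\limsup_{\tau\to\infty}\operatorname{dist}(W_0^\tau,\mathcal G_P^\tau)\le\operatorname{dist}\big(W_0-\Psi\beta^0,\ V+\Psi(\ker\Omega)\big).$$
The vector $\beta^0$ is orthogonal to $\ker\Omega$. So, conditionally on the $\omega_p$, the right side has the law of
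$$\sqrt{1+|\beta^0|^2}\ \operatorname{dist}(W,V+\mathcal G_{P-n}).$$

The variable $|\beta^0|^2=\omega_0^\top(\Omega\Omega^\top)^{-1}\omega_0$ has the law of $\chi_n^2/\chi_{P-n+1}^2$, as for Hotelling's statistic. Hence $(1+|\beta^0|^2)^{-1}$ has the Beta law with parameters $(P-n+1)/2$ and $n/2$. It follows that $\chi_{P+1}/\sqrt{1+|\beta^0|^2}$ has the law of $\chi_{P-n+1}$. The reverse Fatou lemma, applied to indicator functions along a sequence $\tau\to\infty$, now gives (1).

*Step 2. Moments.* By (1) and independence, for $0<q<P-n+1$,
$$\mathbb E\operatorname{dist}(W,\mathcal G_P)^q\le\frac{\mathbb E\chi_{P-n+1}^{-q}}{\mathbb E\chi_{P+1}^{-q}}\ \mathbb E\operatorname{dist}(W,V)^q.$$
The identities $\mathbb E[\chi_{m+1}^{-1}]=1/\mathbb E\chi_m$ and $\mathbb E[\chi_{m+1}^{-2}]=1/(m-1)$ give (2) and (3). By Step 1, the ratio above equals $\mathbb E(1+|\beta^0|^2)^{q/2}$.

*Step 3. Optimality.* In the Euclidean space $\mathbb R^n\times\mathbb R^D$, take $V=\mathbb R^n\times\{0\}$ and $W=(\tau\omega,Z/\sqrt D)$, with $\omega$ and $Z$ independent standard Gaussian vectors. As $D\to\infty$, $\operatorname{dist}(W,V)$ tends to $1$ in $L_2$, and the Gram matrix of the vectors $Z_p/\sqrt D$ tends to the identity. Thus
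$$\operatorname{dist}(W,\mathcal G_P)^2\to\min_\beta\big\{\tau^2|\omega_0-\Omega\beta|^2+1+|\beta|^2\big\}.$$
This minimum increases to $1+|\beta^0|^2$ as $\tau\to\infty$, where $\beta^0=0$ if $n=0$. By Fatou's lemma, the constants cannot be improved. ∎

In the same example with $n\ge1$, let $f_\alpha$ be $\tau$ times the first coordinate vector, so that $|\alpha|=1$. Then $\operatorname{dist}(f_\alpha,\mathcal G_P)^2$ tends to $((\Omega\Omega^\top)^{-1})_{11}$, which has the law of $\chi_{P-n+1}^{-2}$. So Theorem 2 loses at most one degree of freedom.

### A.6 Proof of Theorem 2

Assume $|\alpha|=1$ and write $f=f_\alpha$. Decompose $W=\zeta f+W^\circ$, where $\zeta=\sum_i\alpha_i\xi_i$ is standard Gaussian and $W^\circ$ is a Gaussian object independent of $\zeta$. Decompose each $W_p$ in the same way.

Conditionally on $(\zeta_1,\dots,\zeta_P)$, apply a rotation of $\mathbb R^P$ that sends this vector to the first axis. This changes neither the span nor the joint law of the $W_p^\circ$. Hence $\mathcal G_P$ has the law of
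$$\mathbb R(\chi_Pf+W_1^\circ)+\mathcal G^\circ,\qquad\text{where }\mathcal G^\circ=\operatorname{span}(W_2^\circ,\dots,W_P^\circ). \tag{11}$$
The distance from $f$ to this space is at most $\operatorname{dist}(W_1^\circ,\mathcal G^\circ)/\chi_P$, which has the law of $\Delta_{P-1}(W^\circ)$. By Theorem 3 and then Theorem 1,
$$\Delta_{P-1}(W^\circ)\preceq\Delta_{P-1}(W)\preceq\frac{\operatorname{dist}(W,V)}{\chi_{P-n}}.$$
Taking second moments gives the last statement. ∎

### A.7 Proof of Theorem 7

*Step 1. Upper bound.* Write $P-n=m+m'$ with $m=\lfloor(P-n)/2\rfloor$. Condition on $\mathcal G_{n+m}$, and let $\mathcal U$ be the set of linear functionals of norm at most $1$ that vanish on it. By the Hahn–Banach theorem, $\rho_P$ is the supremum of $\sup_{|\alpha|\le1}u(f_\alpha)=\sqrt{\pi/2}\,\mathbb E|u(W)|$ over those $u\in\mathcal U$ that also vanish on the last $m'$ features. Therefore
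$$\sqrt{2/\pi}\,\rho_P\le\sup_{u\in\mathcal U}\Big(\mathbb E|u(W)|-\frac1{m'}\sum_{p>n+m}|u(W_p)|\Big).$$

We now follow a standard proof of the low $M^*$ estimate. By symmetrization and the contraction principle, the conditional expectation of the right side is at most
$$\frac2{m'}\,\mathbb E\sup_{u\in\mathcal U}\sum_{p>n+m}u(W_p)=\frac2{\sqrt{m'}}\ \mathbb E\big[\operatorname{dist}(W,\mathcal G_{n+m})\,\big|\,\mathcal G_{n+m}\big].$$
Take expectations and apply (2), using $\mathbb E\chi_{n+m}\le\sqrt P$ and $\mathbb E\chi_m\ge\sqrt{2m/\pi}$. This gives
$$\mathbb E\rho_P\le\pi\sqrt{\frac P{mm'}}\ d_n.$$
Since $mm'\ge\frac29(P-n)^2$, inequality (6) follows. The second upper bound follows from the choice $n=\lfloor P/2\rfloor$ and from $\rho_P\le\sigma$.

*Step 2. Lower bound.* Assume $\sigma>0$. Choose $f=f_\alpha$ with $|\alpha|=1$ and $\|f\|=\sigma$, and a functional $u$ of norm $1$ with $u(f)=\sigma$. The sequence $(u(\varphi_i))_i$ has length at most $\sigma$ and inner product $\sigma$ with $\alpha$. It therefore equals $\sigma\alpha$, and so $u(W^\circ)=0$ almost surely.

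Use the representation (11). Let $\varepsilon$ be the distance from $f$ to that space, attained at $a(\chi_Pf+W_1^\circ)+g$ with $g\in\mathcal G^\circ$. Applying $u$ gives $\sigma|1-a\chi_P|\le\varepsilon$. We also have $|a|R\le\varepsilon$, where $R=\operatorname{dist}(W_1^\circ,\mathcal G^\circ+\mathbb Rf)$. If $\varepsilon<\sigma/2$, then $|a|\ge1/(2\chi_P)$. In all cases,
$$\varepsilon\ge\tfrac12\min\{\sigma,R/\chi_P\}.$$

Given $\mathcal G^\circ$, the variable $R$ has the law of $\operatorname{dist}(W,\mathcal G^\circ+\mathbb Rf)$, so its mean is at least $d_P$. By the Gaussian Poincaré inequality, the variance of a Gaussian seminorm is at most the largest variance of a linear functional that it dominates. This is at most $\pi/2$ times its squared mean. The Paley–Zygmund inequality then gives $\mathbb P(R\ge d_P/2)\ge1/11$. Independently, $\mathbb P(\chi_P\le\sqrt{2P})\ge1/2$. The lower bound follows. ∎

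### A.8 Proof of Corollary 8

We use the following theorem of Kashin (1977) and Garnaev and Gluskin (1984). For $1\le k\le m$, there is a subspace $E\subset\mathbb R^m$ of dimension at most $k$ such that
$$\inf_{z\in E}\|y-z\|_\infty\le C|y|\sqrt{\frac{\log(em/k)}k}\qquad\text{for all }y\in\mathbb R^m. \tag{12}$$

Pad level $j$ with zero functions so that it has $2^{j+1}$ elements, and let $\xi^{(j)}$ be its vector of Gaussian coefficients. By (7), the series defining $W$ converges uniformly almost surely. Fix $J\ge0$, and include in $V$ all the features of levels $j\le J$.

For $j=J+i$ with $1\le i\le J$, set $k=2^{J-i}$ and $t=2\sqrt{i\log2}$. Let $y$ be obtained by soft thresholding $\xi^{(j)}$ at level $t$. Then
$$\|\xi^{(j)}-y\|_\infty\le t,\qquad\mathbb E|y|^2\le2^{j+1}e^{-t^2/2}=2k.$$
By (12), there is a fixed subspace of dimension at most $k$ whose expected $\ell_\infty$ distance to $\xi^{(j)}$ is at most $C\sqrt i$. Add the corresponding combinations of the $\varphi_{j,l}$ to $V$. For $i>J$ add nothing, since $\mathbb E\|\xi^{(J+i)}\|_\infty\le C\sqrt i$ already.

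Then $\dim V\le5\cdot2^J$, and by (7),
$$\mathbb E\operatorname{dist}(W,V)\le C\lambda\sum_{i\ge1}2^{-(J+i)(s-1/2)}\sqrt i\le C'\,2^{-J(s-1/2)}.$$
This proves the bound on $d_n$, with small $n$ absorbed in the constant. Theorem 7 then gives the bound on $\mathbb E\rho_P$. ∎

### A.9 Proof of Corollary 9

On the design, $\widehat g$ is the orthogonal projection of the responses onto a space of dimension at most $P$. Hence
$$\mathbb E_\eta\|\widehat g-f^\star\|_N^2\le\inf_{g\in\mathcal G_P}\|f^\star-g\|_N^2+\frac{vP}N\le|\alpha^\star|^2\rho_P^2+\frac{vP}N.$$
The variable $\rho_P$ depends only on the features. By Theorem 7 and Markov's inequality, it is at most $14\,d_{\lfloor P/2\rfloor}/(\delta\sqrt P)$ with probability at least $1-\delta$. ∎
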